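# A Short Proof that the Greedy Online Double Auction is Truthful and 2-Competitive

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online double auctions for one commodity, in which every trader supplies or demands one unit. Zhao, Zhang and Perrussel showed that, when sellers are patient and buyers do not outnumber them, a greedy mechanism is truthful and 2-competitive for social welfare. We give a short, self-contained proof for the same allocation and the same payments. Truthfulness for sellers comes from one identity: a matched seller receives the largest value of min(bid, price) in the market run without her. The welfare bound comes from comparing the mechanism with two trivial allocations, in which no buyer trades and every buyer trades. The second comparison also gives the welfare guarantee of their reduction to one-sided auctions. We show by an example that this reduction need not preserve truthfulness.

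**Keywords:** Online auctions, double auctions, truthfulness, competitive analysis

## 1 Introduction

In a double auction, sellers and buyers report private valuations to an auctioneer, who decides who trades and at what prices. The auction is *online* if traders come and go over time, so that a trade may have to be settled before a better offer appears. One would like such an auction to be *truthful*, meaning that nobody gains by misreporting, and *competitive*, meaning that its social welfare is within a constant factor of the offline optimum.

Zhao, Zhang and Perrussel [1] showed that no deterministic mechanism has both properties in general. They also found a natural setting in which one does. If the sellers wait for all the buyers and are at least as numerous, it is enough to offer each arriving buyer the cheapest remaining unit. With suitable payments this mechanism, $\mathcal M_{greedy}$, is truthful and 2-competitive [1, Theorems 2 and 3]. Our purpose is to simplify the proof of that result.

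### 1.1 Contributions

The truthfulness proof in [1] follows the effect of a seller's misreport on the matching. It splits according to whether she is matched, which branch of the payment rule applies, whether she overstates or understates her valuation, and how the marginal asks and bids change. We replace these comparisons between reports by a single comparison with the market from which she is absent. It shows that both branches of the payment rule compute one number, which she cannot influence (Lemma 1).

The welfare proof in [1] uses a structural lemma about the optimal allocation. It treats a special case and then partitions the traders by their outcomes in the optimal and greedy allocations. We use no structure of the optimum. The greedy welfare is at least the sum of all asks and at least the sum of all bids (Lemma 2), so it is at least half the sum of all valuations.

Lemma 2 also gives the welfare guarantee of the reduction to one-sided auctions [1, Theorem 5]. The accompanying truthfulness claim [1, Theorem 4] does not hold as stated, and we give a counterexample.

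### 1.2 Related Work

The mechanism and its guarantees are due to [1], where the payments are already described as critical values. We know of no later proof of the result. Other truthful online double auctions were given by Blum *et al.* [2] for valuations in a known range, and by Bredin *et al.* [3] for bounded active times. The principle that a trader is truthful when facing a price he cannot improve is standard; see Parkes [4].

Deleting one offline participant and comparing the two runs is a familiar device in online matching. It appears in analyses of the Ranking algorithm of Karp *et al.* [5], notably those of Devanur *et al.* [6] and, in the language of prices, Eden *et al.* [7]. We borrow it to evaluate the payment rule of [1] exactly. Feldman *et al.* [8] also obtain a truthful greedy matching for offline agents by settling payments at the end, but in a one-sided market and through monotonicity and Myerson's lemma. Our welfare argument is in the spirit of the folklore proof that a maximal matching has at least half the maximum size. None of these results is assumed below.

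Section 2 gives the model, and Section 3 recalls why demand must be restricted. Section 4 contains the main proof. Section 5 treats the reduction, and Section 6 concludes.

## 2 Preliminaries and Notations

We use the model of [1]. There are $m$ **sellers**, each holding one unit, and $n$ **buyers**, each wanting one. A trader's **type** $(v,a,d)$ consists of a valuation $v\ge0$ and an active time $[a,d]$. A trader may report any valuation and any subinterval of the true active time. A seller's report is an **ask** and a buyer's report is a **bid**. We use the same words for the reported valuations. Simultaneous bids are processed in a fixed order of the buyers.

An **online double auction (ODA)** settles each trader's outcome within the reported active time, without seeing future reports. It must be **feasible**: equally many sellers and buyers trade. A buyer who trades and pays $x$ has utility $v-x$, a seller who trades and receives $x$ has utility $x-v$, and everyone else has utility $0$.

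The **social welfare** $W$ is the total valuation of the $m$ traders who hold a unit at the end. Let $W^*$ be the largest welfare of a feasible offline allocation.

**Definition 1.** An ODA is **truthful** if reporting the true type maximises each trader's utility, whatever the others report. It is **$c$-competitive** if $W\ge W^*/c$ on every type profile.

Sellers are **patient** if they are active throughout the trading period, during which all buyers arrive. As in [1, Appendix], an ask that does not cover this period is ignored. So that the rule can be applied online, we regard the period as fixed in advance and ignore bids that arrive after it. Remark 1 covers the case where the period is determined by the reported bids.

## 3 Patience Alone is Not Enough

For completeness, we recover the impossibility result [1, Theorem 1] by the usual two-step adversary. It is not needed later.

**Theorem 1.** *For every deterministic ODA and every $c>0$, some profile with one patient seller and at most two buyers has $W\le W^*/c$.*

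*Proof.* We may assume $c>1$. Take a seller of type $(1,1,4)$ and a buyer of type $(c,1,2)$. If they do not trade, then $W=1$ and $W^*=c$. If they do, add a buyer of type $(c^2,3,4)$. The only unit is allocated before he arrives, so $W=c$ and $W^*=c^2$. ∎

## 4 The Greedy Online Double Auction

Throughout this section, sellers are patient.

### 4.1 Specification of $\mathcal M_{greedy}$

Sort the asks as $s_1\le\dots\le s_m$, with ties broken in any way, and put $s_{m+1}=\infty$. Let $b_1,\dots,b_n$ be the bids in order of arrival.

> **The Allocation Policy.** Keep a pointer into the sorted list, starting at position $1$. When it is at position $j$, the **price** is $s_j$. An arriving bid that is at least the price is matched to ask $j$, and the pointer advances. Any other bid is rejected.

Let $w_1,\dots,w_k$ be the matched bids in order of arrival, so that $w_j$ is matched to $s_j$. Let $r$ be the largest rejected bid, or $0$ if there is none. The price never decreases and ends at $s_{k+1}$, so

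$$
w_j\ge s_j\quad(1\le j\le k),\qquad r\le s_{k+1}. \tag{1}
$$

For $i\le k$, the last matched bid $w_k$ is **reachable** from ask $i$ if $w_j\ge s_{j+1}$ for all $i\le j<k$.

> **The Payment Policy.** The buyer with bid $w_j$ pays $s_j$. At the end of the trading period, the seller in position $i\le k$ receives
>
> $$
> x_i=\begin{cases}\min\bigl(s_{k+1},\max(w_k,r)\bigr)&\text{if $w_k$ is reachable from ask $i$,}\\ \max(s_k,r)&\text{otherwise.}\end{cases}\tag{2}
> $$
>
> Unmatched traders pay and receive nothing.

These are the policies of [1, Section 4.1] in shorter notation.

For example, take asks $1,4,6,9$ and bids $8,5,3,7$. The matched bids are $8,5,7$, and $r=3$. Since $5<6$, the last matched bid is not reachable from the first ask, whose seller receives $\max(6,3)=6$. Without her, the four bids would face prices $4,6,6,6$. The values of min(bid, price) would be $4,5,3,6$, and the largest is again $6$. We now show that this always happens.

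### 4.2 Properties of $\mathcal M_{greedy}$

Fix a seller. The **reduced market** is the run of the allocation policy with her ask deleted, and the **full market** is the actual run. Let $q_t$ be the price that bid $b_t$ faces in the reduced market, and define

$$
\tau=\max_t\,\min(b_t,q_t),
$$

with $\tau=0$ if there are no bids. This number depends only on the other traders' reports.

**Lemma 1.** *Let the seller's ask be in position $i$. If she is unmatched, then $\tau\le s_i$. If she is matched, then $x_i=\tau\ge s_i$.*

*Proof.* Run both markets on the list $s_1,\dots,s_{m+1}$, with the reduced pointer skipping position $i$. The pointers agree until the full pointer reaches $i$, when the reduced pointer is at $i+1$. While they stand at $j$ and $j+1$, a bid moves both or neither, unless it lies in $[s_j,s_{j+1})$. Such a bid is $w_j$. It moves only the full pointer, and the two agree ever after. Thus the reduced pointer is always level or one step ahead. If $i\le k$, it is ahead on the arrival of $w_k$ exactly when $w_k$ is reachable from ask $i$.

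Suppose she is unmatched. A bid arriving before the full pointer reaches $i$ has $q_t\le s_i$. Any later bid is rejected at price $s_i$, so $b_t<s_i$. Hence $\tau\le s_i$.

Suppose she is matched, and consider the terms $\min(b_t,q_t)$.

- A bid rejected in the full market is also below $q_t$, so it contributes its own value.
- The bid $w_k$ contributes $\min(w_k,s_{k+1})$ in the reachable case and $s_k$ otherwise. Both are at least $s_k$.
- A bid $w_j$ with $j<k$ contributes at most $s_{j+1}\le s_k$, so it can be dropped.

Therefore $\tau\ge s_k\ge s_i$. Moreover, $\tau=\max(\min(w_k,s_{k+1}),r)$ in the reachable case and $\tau=\max(s_k,r)$ otherwise. Since $r\le s_{k+1}$, this is (2). ∎

**Theorem 2.** *With patient sellers, $\mathcal M_{greedy}$ is truthful, for any numbers of sellers and buyers.*

*Proof.* Fix a trader with valuation $v$, and fix all other reports.

*Sellers.* By Lemma 1, every report gives utility $\tau-v$ or $0$. This includes misreported times, which can only cause the ask to be ignored. The lemma also shows that the true report gives $\max(\tau-v,0)$.

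*Buyers.* Until his bid is processed, the market runs as if he were absent. The price he faces is therefore independent of his reported valuation and nondecreasing in his reported arrival time. His departure time is not used. Let $p$ be the price at his true arrival. Since he cannot arrive earlier, every report gives utility $0$ or at most $v-p$. The true report gives $\max(v-p,0)$. ∎

In particular, truthful traders never have negative utility.

*Remark 1.* Suppose the trading period is instead taken to run from the first reported bid to the last. It remains true that no trader gains by misreporting at a profile whose asks are patient. The only new effect is that a buyer's delay may disqualify some asks. By the first paragraph of the proof of Lemma 1, deleting an ask never lowers a price, so this cannot help him.

We turn to welfare. The next lemma says that the greedy allocation is at least as good as making no trade, and at least as good as giving the $n$ cheapest units to the $n$ buyers.

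**Lemma 2.** *If $n\le m$, then*

$$
W\ge\sum_{j=1}^m s_j\qquad\text{and}\qquad W\ge\sum_{t=1}^n b_t+\sum_{j=n+1}^m s_j .
$$

*Proof.* We have $W=w_1+\dots+w_k+s_{k+1}+\dots+s_m$. The first bound follows from $w_j\ge s_j$. For the second, each of the $n-k$ rejected bids is at most $s_{k+1}$ by (1), so their sum is at most $s_{k+1}+\dots+s_n$. ∎

**Theorem 3.** *With patient sellers and $n\le m$, $\mathcal M_{greedy}$ is 2-competitive.*

*Proof.* No allocation is worth more than the sum of all valuations, so Lemma 2 gives

$$
W^*\le\sum_{j=1}^m s_j+\sum_{t=1}^n b_t\le 2W.\qquad ∎
$$

The factor is tight for this mechanism. For small $\varepsilon>0$, asks $\varepsilon,1$ and bids $\varepsilon,1-\varepsilon$ give $W=1+\varepsilon$ and $W^*=2-\varepsilon$.

## 5 The Reduction to One-sided Auctions

### 5.1 Specification of $\mathcal{M_A}$

Sellers are still patient, but $n$ may now exceed $m$. Let $\mathcal A$ be an online one-sided auction that selects at most $m$ of its inputs. The mechanism $\mathcal{M_A}$ of [1] inserts the asks into the stream of bids, at positions drawn from a chosen distribution, and runs $\mathcal A$ on the merged stream. Only the bids selected by $\mathcal A$ are passed to the greedy allocation policy. A matched buyer pays the larger of the greedy price and the charge set by $\mathcal A$. Sellers are paid by (2), computed from the selected bids alone.

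### 5.2 Properties of $\mathcal{M_A}$

**Theorem 4.** *Suppose that, on the merged stream, $\mathcal A$ selects at least a $1/c$ fraction of the total value of the $m$ largest inputs. Then $\mathcal{M_A}$ is $c$-competitive with respect to the reported valuations. If the hypothesis holds in expectation, so does the conclusion.*

*Proof.* Fix a run in which $\mathcal A$ selects $n'\le m$ bids, and hence at most $m-n'$ asks. By Lemma 2 applied to the selected bids, $W$ is at least their sum plus the sum of the $m-n'$ largest asks. This is at least the value selected by $\mathcal A$. Finally, $W^*$ is at most the total value of the $m$ largest inputs. ∎

It is also stated in [1, Theorem 4] that $\mathcal{M_A}$ is truthful whenever $\mathcal A$ is. Lemma 1 shows where the difficulty lies. The number $\tau$ is now computed from the selected bids, and a seller can influence the selection.

*Example 1.* Let $m=1$. The auction $\mathcal A$ offers its unit to the first input at price $3$. If that input reports a value $y<3$, the unit goes at price $3+y$ to the first later input whose value is at least $3+y$. A participant's price is independent of his own reported value and cannot be lowered by delay, so $\mathcal A$ is truthful.

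Take a seller of valuation $1$ and bids $4,10$, in that order. Suppose her ask is placed first. If she reports $1$, the bid $4$ is selected and (2) pays her $4$. If she reports $2$, the bid $10$ is selected and (2) pays her $10$. In any other position, both reports earn her $4$. She therefore gains by lying whenever the first position has positive probability, as it does under the uniform distribution.

The example refutes the general statement. It does not settle the truthfulness of the particular secretary-based instances in [1, Corollary 1], about which we make no claim.

## 6 Conclusion

With patient sellers, $\mathcal M_{greedy}$ is truthful because each trader faces a price determined by the market without that trader. When buyers do not outnumber sellers, it is 2-competitive because its welfare covers the total valuation of either side of the market. The welfare argument extends to the reduction to one-sided auctions, whereas truthfulness for sellers needs a further condition. It would be useful to know which competitive one-sided auctions make that reduction truthful.
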